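# The Exact Range of the Two-Norm Approach, and the Order of Minimum in Problems Linear in the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-norm approach deduces a local minimum in a Banach space from coercivity of the second variation in a weaker norm, under some estimate on the second variations of the data. For a strictly weaker norm generated by an inner product and finitely many constraints, we determine exactly which linear invariant classes of second variations make this deduction valid. The mixed estimate recently proposed by Dmitruk defines a maximal such class, but there are at least continuum many others. We apply the result to problems linear in the control, with three times differentiable data and no control constraints. The terminal term of the usual quadratic order can be removed if the controlled vector fields commute along the reference trajectory. If they do not, the removal fails for a problem obtained by adding state variables.

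**Keywords.** Critical cone; Goh transformation; Quadratic order; Second variation; Two-norm approach.

**2020 Mathematics Subject Classification.** 49K27, 49K15.

## 1. Statement of the Problem and the Main Results

Let $X,Y$ be Banach spaces, $f_i:X\to\mathbb R$ and $g:X\to Y$. We study the point $x=0$ in the problem

$$f_0(x)\to\min,\qquad f_i(x)\le0\quad(i=1,\dots,k),\qquad g(x)=0,\tag{1.1}$$

where all the data vanish at zero and $g'(0)$ has a closed image. The space $X$ carries a second norm $\|x\|_a\le\|x\|$, generated by an inner product and not equivalent to the first. Put $\gamma(x)=\|x\|_a^2$. Each data function $G$ is assumed to have an expansion

$$G(x)=G'(0)x+\tfrac12Q_G(x)+o(\gamma(x))\qquad\text{as }\|x\|\to0.\tag{1.2}$$

Here $Q_G(x)=D_G(x,x)$, and $D_G$ is symmetric, bilinear and bounded in the norm $\|\cdot\|$.

Let $\Lambda$ be the set of $\lambda=(\alpha_0,\dots,\alpha_k,y^*)$ such that $\alpha_i\ge0$, $\sum\alpha_i+\|y^*\|=1$, and $\sum\alpha_if_i'(0)+y^*g'(0)=0$. We assume that zero is stationary, that is, $\Lambda\ne\varnothing$. Define

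$$\Omega[\lambda]=\sum\alpha_iQ_{f_i}+y^*Q_g,\qquad\Omega[\Lambda]=\sup_{\lambda\in\Lambda}\Omega[\lambda],\qquad\sigma=\sum_{i=0}^kf_i^++\|g\|,$$

$$K=\{x:\ f_i'(0)x\le0\ (i=0,\dots,k),\ g'(0)x=0\}.$$

One would like to deduce local minimality from the condition

$$\Omega[\Lambda](x)\ge c\,\gamma(x)\quad\text{for all }x\in K,\ \text{with some }c>0.\tag{1.3}$$

This needs an assumption on the $D_G$. The classical two-norm approach (see [4]–[7]) requires $\|D_G(x_1,x_2)\|\le C\|x_1\|_a\|x_2\|_a$. Dmitruk [1, Theorem 4.3] showed that the *mixed estimate*

$$\|D_G(x_1,x_2)\|\le C\|x_1\|_a\|x_2\|\tag{1.4}$$

is enough, and thereby brought singular extremals within reach of the method. We ask how much further the assumption can be relaxed.

**Definition 1.1.** A *class* is a linear space $\mathcal Q$ of bounded quadratic forms on $X$ that contains $\gamma$ and is invariant under every linear change of variables which, together with its inverse, is bounded in each of the two norms. A class is *sufficient* if (1.3) implies a local minimum in every problem (1.1)–(1.2) with $\dim Y<\infty$ whose scalar second variations all belong to $\mathcal Q$.

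Both estimates above define classes. For a quadratic mapping $Q(x)=D(x,x)$ and $0<s\le1$, put $B_s=\{x:\|x\|\le1,\ \|x\|_a\le s\}$ and

$$\mu_Q(s)=\sup_{x\in B_s}\|Q(x)\|,\qquad\nu_Q(s)=\sup_{x\in B_s,\ \|e\|\le1}\|D(x,e)\|.$$

**Theorem 1.2.** *A class $\mathcal Q$ is sufficient if and only if every $Q\in\mathcal Q$ satisfies*

$$\mu_Q(s)\,\nu_Q(s)=O(s^2).\tag{1.5}$$

*If (1.5) fails for some $Q\in\mathcal Q$, there is a counterexample with a quadratic cost, one regular equality constraint of degree at most two, and a unique multiplier.*

Write $[x]_p=\|x\|_a^p\|x\|^{1-p}$. For $0\le q\le p\le1$ and $0\le\beta\le2$, consider the classes

$$\mathcal Q_{p,q}:\ |D(x_1,x_2)|\le C[x_1]_p[x_2]_q,\qquad\qquad\mathcal D_\beta:\ |Q(x)|\le C\|x\|_a^\beta\|x\|^{2-\beta}.$$

The classical assumption is $\mathcal Q_{1,1}$, and (1.4) is $\mathcal Q_{1,0}$.

**Theorem 1.3.** *For every pair of norms as above:*

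*a) $\mathcal Q_{p,q}$ is sufficient if and only if $2p+q\ge2$;*

*b) $\mathcal D_\beta$ is sufficient if and only if $\beta\ge3/2$;*

*c) $\mathcal Q_{1,0}$ is maximal, that is, no strictly larger class is sufficient;*

*d) there are at least continuum many maximal sufficient classes.*

Thus (1.4) cannot be weakened at all. In particular, it cannot be replaced by its diagonal consequence $\mathcal D_1$. There are, however, valid assumptions incomparable with it. One of them, $\mathcal Q_{2/3,\,2/3}$, improves the main theorem of [1], which concerns the following *Problem A*:

$$J=\varphi_0(x(0),x(T))\to\min,\qquad\varphi_i(x(0),x(T))\le0,\qquad\eta_j(x(0),x(T))=0,$$

$$\dot x=f(t,x)+\sum_{i=1}^rF_i(t,x)\,u_i,\qquad x(t)\in\mathbb R^n,\quad u\in L_\infty^r[0,T].\tag{1.6}$$

We assume that the finitely many functions $\varphi_i,\eta_j,F_i$ are $C^3$. The drift $f$ is $C^3$ in $x$, measurable in $t$, and locally bounded together with these derivatives.

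Fix a process $(\hat x,\hat u)$. Take the increment $w=(\bar x_0,\bar u)$ of the initial state and of the control as the independent variable, with $\|w\|$ a suitable constant multiple of $|\bar x_0|+\|\bar u\|_\infty$. After the inactive constraints are dropped and a constant is subtracted from $J$, Problem A takes the form (1.1). Its local minima are the weak minima, and $\Lambda,K,\Omega$ are the usual ones [1, Section 6]. Put

$$y(t)=\int_0^t\bar u\,d\tau,\qquad\gamma_0(w)=|\bar x_0|^2+\int_0^T|y|^2dt.$$

By [1, 2], condition (1.3) with the order $\gamma_0+|y(T)|^2$ gives a weak minimum. Because of the terminal term, this condition fails even for the problem $\int x^2dt\to\min$, $\dot x=u$, $x(0)=0$. We show that the need for this term is governed by the condition

$$[F_i,F_j](t,\hat x(t))=0\quad\text{for all }i,j,t,\tag{1.7}$$

where $[F_i,F_j]=F_{jx}F_i-F_{ix}F_j$. It always holds for a scalar control.

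An *extension* of (1.6) is obtained by adding equations $\dot{\tilde x}=\tilde f(t,x,\tilde x)+\tilde Fu$, with $\tilde f$ as regular as $f$ and a constant matrix $\tilde F$. This allows integral terms in the cost and does not affect (1.7).

**Theorem 1.4.** *a) Let $(\hat x,\hat u)$ be a stationary process of Problem A satisfying (1.7). Then (1.3) with $\gamma=\gamma_0$ holds if and only if $\sigma\ge b\gamma_0$ near $w=0$ for some $b>0$. In particular, it implies a strict weak minimum.*

*b) Let a process of (1.6) violate (1.7). Then some extension carries a Problem A, with fixed initial state and free terminal state, in which the extended process has a unique multiplier and satisfies (1.3) with $\gamma=\gamma_0$, but is not a weak minimum.*

**Example 1.** Let $\dot x_1=u$, $\dot x_2=0$, $x_1(0)=0$, $x_2=x_1^2(T)$, and $J=\int_0^Tx_1^2dt+x_2x_1(T)$. At the zero process, $\Omega$ is a positive multiple of $\int y^2dt$ on $K$, so Theorem 1.4 applies. Estimate (1.4) for the form $y^2(T)$ would force $|y(T)|\le C\|w\|_a$, so it fails in every weak norm for which (1.3) holds.

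On the feasible set, $J=\int y^2dt+y^3(T)$. This is negative if $u=-1$ on a short final interval and $u=0$ before it. Hence the minimum is only weak, and no theorem on Pontryagin or strong minima can detect it.

The order with the terminal term goes back to [2] and is kept in later developments [10, 11]. In the single-input setting of [12], its counterpart is a strict inequality on the terminal cost, waived when that cost is exactly invariant under the controlled field. No invariance is assumed here.

The sufficiency proof in Section 2 follows the scheme of [1], which descends from [3]. Section 5 uses a nonlinear version of the Goh transformation (cf. [8, 9]) and absorbs cubic terms by an interpolation inequality, a device used for controllability in [13]. The criterion (1.5), the sharpness and maximality results, and Theorem 1.4 appear to be new.

## 2. The Sufficient Condition

We first record that

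$$\mu_Q(s)\le\nu_Q(s)\le2\mu_Q(s)/s,\qquad\nu_Q(s)/s\ \text{ is nonincreasing}.\tag{2.1}$$

The second inequality follows from $D(x,se)=Q\big(\frac{x+se}2\big)-Q\big(\frac{x-se}2\big)$. The monotonicity follows from $tB_s\subset B_{ts}$ for $t\le1$.

In the next theorem $Y$ may be infinite-dimensional. Let $G=(f_0,\dots,f_k,g)$, $Q=Q_G$ and $D=D_G$.

**Theorem 2.1.** *If the mapping $Q$ satisfies (1.5), then (1.3) holds if and only if $\sigma\ge b\gamma$ near zero for some $b>0$.*

*Proof.* Let (1.3) hold, and suppose that $\sigma(x_n)=o(\gamma_n)$ for a sequence $x_n\to0$ with $\gamma_n=\gamma(x_n)>0$. Put $\varepsilon_n=\|x_n\|$ and $s_n=\|x_n\|_a/\varepsilon_n$, so that $\gamma_n=\varepsilon_n^2s_n^2$.

By (1.2), $x_n$ violates the relations defining $K$ by at most $C\varepsilon_n^2\mu_Q(s_n)+o(\gamma_n)$. The Hoffman lemma (see the Appendix) gives $h_n$ with

$$x_n+h_n\in K,\qquad\|h_n\|\le C\varepsilon_n^2\mu_Q(s_n)+o(\gamma_n).$$

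Since $\mu_Q^2\le\mu_Q\nu_Q=O(s^2)$, we have $\|h_n\|=o(\sqrt{\gamma_n})$. Therefore $\gamma(x_n+h_n)=\gamma_n+o(\gamma_n)$ and $Q(h_n)=o(\gamma_n)$. The mixed term satisfies

$$\|D(x_n,h_n)\|\le\varepsilon_n\nu_Q(s_n)\|h_n\|\le C\varepsilon_n^3s_n^2+o(\gamma_n)=o(\gamma_n).$$

Uniformly in $\lambda\in\Lambda$, we also have $\frac12\Omega[\lambda](x_n)=\lambda G(x_n)+o(\gamma_n)\le o(\gamma_n)$. Thus $\Omega[\Lambda](x_n+h_n)\le o(\gamma_n)$, contrary to (1.3).

Conversely, let $\sigma\ge b\gamma$ near zero and $0\ne x\in K$. On $\mathbb R^{k+1}\times Y$ consider the sublinear functionals

$$S(\xi,\eta)=\sum\xi_i^++\|\eta\|,\qquad S_0(v)=\inf_{h\in X}S(v+G'(0)h).$$

Evaluating $\sigma$ at $\varepsilon x+\frac12\varepsilon^2h$ and letting $\varepsilon\to0+$, we get $S_0(Q(x))\ge2b\gamma(x)$.

By the Hahn–Banach theorem there is a linear $\lambda\le S_0$ with $\lambda Q(x)=S_0(Q(x))$. Then $0\le\alpha_i\le1$, $\|y^*\|\le1$, $\lambda G'(0)=0$, and $\lambda\ne0$. Normalizing $\lambda$ gives (1.3) with $c=2b/(k+2)$. □

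## 3. Proof of Theorem 1.2

By compactness, there is a constant $C_0$ such that any polynomials $a,b$ of degree at most two satisfy

$$\max_{[0,1]}|a|\cdot\max_{[0,1]}|b|\le C_0\max_{[0,1]}|ab|.\tag{3.1}$$

We show that both properties in Theorem 1.2 are equivalent to

$$\mu_{Q_2}(s)\,\nu_{Q_1}(s)=O(s^2)\qquad\text{for every pair }Q_1,Q_2\in\mathcal Q.\tag{3.2}$$

Clearly (3.2) implies (1.5) for each form and for each finite tuple of forms. By Theorem 2.1 it therefore implies sufficiency.

**3.1. From single forms to pairs.** Let (1.5) hold throughout $\mathcal Q$. For $x,z\in B_s$ and $\|e\|\le1$, put

$$a(t)=\big((1-t)Q_1+tQ_2\big)(x),\qquad b(t)=\big((1-t)D_1+tD_2\big)(z,e).$$

The quadratic polynomial $ab$ is bounded by $Cs^2$ at $t=0,\frac12,1$, and hence by $C's^2$ on $[0,1]$. By (3.1), $|a(1)b(0)|\le C_0C's^2$. This proves (3.2).

**3.2. The test problem.** Now let $\mathcal Q$ be sufficient. Take $e\in X$ and a vector $v$ with $\|v\|_a=1$. Put $\ell(x)=(x,v)_a$ and $Px=x-\ell(x)v$.

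For small $t$, the change of variables $x\mapsto x+t\ell(x)e$ is allowed by Definition 1.1. It turns $Q\in\mathcal Q$ into

$$Q(x)+2t\,\ell(x)D(x,e)+t^2Q(e)\,\ell^2(x).$$

All three coefficients therefore belong to $\mathcal Q$. Taking $Q=\gamma$ and $e=v$ gives $\ell^2\in\mathcal Q$. It follows that the forms $Q(Px)$ and $\ell(x)D(Px,e)$ belong to $\mathcal Q$ for all $Q\in\mathcal Q$ and $e\in X$.

Given $Q_1,Q_2\in\mathcal Q$, consider the problem

$$\gamma(Px)-\ell(x)D_1(Px,e)\to\min,\qquad\ell(x)-Q_2(Px)=0.\tag{3.3}$$

Its only multiplier is $(1,0)$, its critical cone is $K=\ker\ell$, and $\Omega=2\gamma$ on $K$. So zero must be a local minimum.

The feasible points are $z+Q_2(z)v$ with $z\in\ker\ell$. The cost at such a point is $\gamma(z)-\pi(z)$, where

$$\pi(x)=Q_2(x)D_1(x,e).$$

Since $\pi$ is odd and homogeneous of degree three, local minimality gives

$$|\pi(z)|\le C\gamma(z)\|z\|\qquad\text{for all }z\in\ker\ell,\tag{3.4}$$

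with $C$ depending on $v$ and $e$.

**3.3. Passage to the whole space.** Choose $v_1,\dots,v_4$ orthonormal in the weak norm. For $I\subset\{1,2,3,4\}$ put $x_I=x-\sum_{i\in I}(x,v_i)_av_i$. A fourth difference of a cubic polynomial vanishes, so

$$\pi(x)=\sum_{I\ne\varnothing}(-1)^{|I|+1}\pi(x_I).$$

Each $x_I$ in this sum is orthogonal to some $v_i$, and it satisfies $\gamma(x_I)\le\gamma(x)$ and $\|x_I\|\le C\|x\|$. Hence (3.4) extends to all of $X$.

The Banach–Steinhaus theorem, applied in the variable $e$, now gives

$$|Q_2(x)D_1(x,e)|\le C\gamma(x)\|x\|\,\|e\|\qquad\text{for all }x,e\in X.$$

Restrict this inequality to the segment joining two points $x,z\in B_s$ and use (3.1). We obtain $|Q_2(x)D_1(z,e)|\le C_0Cs^2\|e\|$, which is (3.2).

Only the problems (3.3) were used, so the last assertion of the theorem is proved as well. □

## 4. Maximal Classes

Call a function $\omega:(0,1]\to(0,1]$ a *gauge* if $\omega$ is nondecreasing, $\omega(s)/s$ is nonincreasing, $\omega(1)=1$, and $\omega(s)=O(\sqrt s)$. Define the class

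$$\mathcal Q_\omega=\{Q:\ \nu_Q=O(\omega),\ \ \mu_Q=O(s^2/\omega)\}.$$

It is sufficient by Theorem 1.2. By (2.1), the gauge $\omega=s$ gives $\mathcal Q_{1,0}$, and $\omega=\sqrt s$ gives $\mathcal D_{3/2}$.

A linear space of forms is *complete* if it is a Banach space under a norm $|Q|$ for which all evaluations $Q\mapsto Q(x)$ are continuous. The classes $\mathcal Q_{p,q}$, $\mathcal D_\beta$, $\mathcal Q_\omega$ are complete, with the best constant in the defining estimates as the norm.

**Lemma 4.1.** *If complete spaces $\mathcal E_1,\mathcal E_2$ lie in one sufficient class, then*

$$\mu_{Q_2}(s)\,\nu_{Q_1}(s)\le C|Q_1|\,|Q_2|\,s^2\qquad\text{for all }Q_1\in\mathcal E_1,\ Q_2\in\mathcal E_2,\ 0<s\le1.$$

*Proof.* Consider the continuous bilinear functionals $(Q_1,Q_2)\mapsto s^{-2}Q_2(x)D_1(z,e)$, indexed by $s$, by $x,z\in B_s$, and by $\|e\|\le1$. They are pointwise bounded by (3.2). Apply the Banach–Steinhaus theorem in each variable. □

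**4.1. Test forms.** For $\delta>0$, call $s\in(0,1]$ a *$\delta$-scale* if there are $m_s\in X^*$ and $z_s\in B_s$ such that

$$|m_s(x)|\le\min\{\|x\|,\ \|x\|_a/s\}\quad\text{for all }x,\qquad m_s(z_s)\ge\delta.\tag{4.1}$$

**Lemma 4.2.** *There are arbitrarily small $\frac1{36}$-scales.*

The proof is in the Appendix. Fix $v,\ell$ as in Section 3.2 and put $V_s=m_s^2$, $W_s=\ell m_s$. Twice the polar form of $W_s$ at $(z_s,v)$ equals $m_s(z_s)+\ell(z_s)m_s(v)\ge\delta-s\|v\|$. Hence, for small $\delta$-scales,

$$\mu_{V_s}(s)\ge\delta^2,\qquad\nu_{W_s}(s)\ge\delta/(4\|v\|).\tag{4.2}$$

We claim that $a(s)V_s$ and $b(s)W_s$ are bounded, uniformly in $s$, in the following classes.

| Class | $a(s)$ | $b(s)$ |
|---|---|---|
| $\mathcal Q_{p,q}$ | $s^{p+q}$ | $s^p$ |
| $\mathcal D_\beta$, $1\le\beta\le2$ | $s^\beta$ | $s^{\beta-1}$ |
| $\mathcal Q_\omega$ | $s^2/\omega(s)$ | $\omega(s)$ |

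The first two rows hold because $s^p|m_s(x)|\le[x]_p$ for all $p\in[0,1]$, $|\ell(x)|\le[x]_1$, and $[x]_p$ is nonincreasing in $p$.

For the third row, take $0<t\le1$ and put $\tau=\min\{1,t/s\}$. Then

$$\nu_{V_s}(t)\le\tau,\qquad\nu_{W_s}(t)\le\tau,\qquad\mu_{V_s}(t)\le\tau^2,\qquad\mu_{W_s}(t)\le t\tau.$$

The properties of a gauge give

$$a(s)\tau\le b(s)\tau\le\omega(t),\qquad a(s)\tau^2\le t^2/\omega(t),\qquad t\,\omega(t)\le Ct^2/\omega(t),$$

which proves the claim.

**4.2. Proof of Theorem 1.3.** In $\mathcal Q_{p,q}$ we have $\mu_Q\nu_Q=O(s^{2p+q})$. In $\mathcal D_\beta$ we have $\mu_Q\nu_Q=O(s^{2\beta-1})$, by (2.1). This gives the positive parts of a) and b).

If a class in the table is sufficient, Lemma 4.1 and (4.2) give $a(s)b(s)=O(s^2)$ along a sequence $s\to0$. Hence $2p+q\ge2$ in the first row and $\beta\ge3/2$ in the second. For $\beta<1$, the class $\mathcal D_\beta$ contains $\mathcal D_1$ and so is not sufficient either.

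To prove c), let $Q$ belong to a sufficient class containing $\mathcal Q_{1,0}$. Apply Lemma 4.1 with $\mathcal E_1=\mathbb RQ$, $\mathcal E_2=\mathcal Q_{1,0}$ and $Q_2=sV_s$. We get $\nu_Q(s)\le Cs$ along a sequence $s\to0$. By (2.1) this holds for all $s$, so $Q\in\mathcal Q_{1,0}$.

To prove d), note that the union of a chain of sufficient classes is sufficient by Theorem 1.2. By Zorn's lemma, each $\mathcal Q_\omega$ lies in a maximal sufficient class. Suppose that one sufficient class contains both $\mathcal Q_\omega$ and $\mathcal Q_{\omega'}$. Lemma 4.1 and the third row then give $\omega'=O(\omega)$ and $\omega=O(\omega')$ along a sequence $s\to0$. So the gauges $s^\theta$, $\frac12\le\theta\le1$, lead to distinct maximal classes. □

**4.3. A classification.** Call the pair of norms *full* if, for some $\delta>0$, all small $s$ are $\delta$-scales.

The pair $(L_\infty,L_2)$ on $[0,1]$ is full: take $z_s=\mathbf 1_{[0,s^2]}$ and $m_s(x)=s^{-2}\int_0^{s^2}x\,dt$. So are the norms of Problem A, with or without the terminal term. There one takes suitable constant multiples of the control $\bar u_1=\sin\rho t$ and of the functional

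$$\int_0^T\bar u_1\sin\rho t\,dt=-\rho\int_0^Ty_1\cos\rho t\,dt,$$

with $\rho\in(2\pi/T)\mathbb N$ comparable to $1/s$.

**Theorem 4.3.** *Every complete sufficient class lies in some $\mathcal Q_\omega$. If the pair of norms is full, the complete maximal sufficient classes are exactly the classes $\mathcal Q_\omega$.*

*Proof.* Let $\mathcal Q$ be complete and sufficient, and put $\omega_0(s)=\sup_{|Q|\le1}\nu_Q(s)$. Lemma 4.1 gives $\mu_Q\,\omega_0\le C|Q|s^2$. Taking $Q=\gamma$ shows that $\omega_0$ is finite. By (2.1), $\omega_0/s$ is nonincreasing and $\omega_0^2\le2Cs$. Thus $\omega=\omega_0/\omega_0(1)$ is a gauge and $\mathcal Q\subset\mathcal Q_\omega$.

Now let the pair be full, and let $Q$ belong to a sufficient class containing $\mathcal Q_\omega$. Pair $Q$ with $a(s)V_s$ and with $b(s)W_s$ in Lemma 4.1. By (4.2), $\nu_Q=O(\omega)$ and $\mu_Q=O(s^2/\omega)$. Hence $\mathcal Q_\omega$ is maximal. □

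**Example 2.** For the pair $(L_\infty,L_2)$ on $[0,1]$ and $p\ge2$, the forms continuous in the $L_p$ norm make up a class, by the Riesz–Thorin theorem. *This class is sufficient if and only if $p\le3$.*

Indeed, $\|x\|_p\le[x]_{2/p}$, which settles the case $p\le3$. For $p>3$, take $\frac23<\kappa<1-\frac1p$ and $Q(x)=\big(\int_0^1t^{-\kappa}x\,dt\big)^2$. Testing on $\mathbf 1_{[0,s^2]}$ gives $\mu_Q\nu_Q\ge s^{6(1-\kappa)}$, which violates (1.5).

## 5. Problems Linear in the Control

In this section $\|w\|_a^2=\gamma_0(w)$, and $\varepsilon=\|w\|$ is small.

**5.1. Expansion of the terminal state.** We do not yet assume (1.7). Let $\Phi$ solve $\dot\Phi=(f_x+\sum\hat u_iF_{ix})\Phi$, $\Phi(0)=I$, with the coefficients taken along $\hat x$. Write $x=\hat x+\Phi z$. Then $z(0)=\bar x_0$, $\|z\|_C=O(\varepsilon)$, and

$$\dot z=\sum_i(b_i+N_iz)\bar u_i+E_0(t;z)+O(\varepsilon|z|^2).\tag{5.1}$$

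Here $b_i=\Phi^{-1}F_i$ and $N_i=\Phi^{-1}F_{ix}\Phi$ are Lipschitz in $t$, and $E_0$ is a quadratic mapping in $z$ with bounded coefficients. Introduce the variable

$$\xi=z-\sum_i(b_i+N_iz)y_i+\frac12\sum_{i,j}N_ib_j\,y_iy_j.\tag{5.2}$$

Differentiate (5.2), using (5.1) and its consequence $\dot z=\sum b_j\bar u_j+O(\varepsilon|z|)$. This gives

$$\dot\xi=-\sum_i\dot b_iy_i+E(t;z,y)+\frac12\sum_{i,j}h_{ij}\,y_i\bar u_j+O\big(\varepsilon(|z|^2+|y|^2)\big),\tag{5.3}$$

where

$$E=E_0-\sum_i\dot N_iz\,y_i+\frac12\sum_{i,j}\frac{d(N_ib_j)}{dt}\,y_iy_j,\qquad h_{ij}=N_jb_i-N_ib_j=\Phi^{-1}[F_i,F_j].$$

From (5.2) we have $|z|\le C(|\xi|+|y|)$, and consequently

$$z=\xi+\sum b_iy_i+O\big(\varepsilon(|\xi|+|y|)\big),\qquad\dot\xi=-\sum\dot b_iy_i+O\big(\varepsilon(|\xi|+|y|)\big).$$

Define the linear parts $\bar\xi(t)=\bar x_0-\int_0^t\sum\dot b_iy_i\,d\tau$ and $\bar z=\bar\xi+\sum b_iy_i$. The Gronwall lemma gives $\|\xi\|_C+\|z\|_2\le C\|w\|_a$. The last display then gives

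$$\|\xi-\bar\xi\|_C+\|z-\bar z\|_2\le C\varepsilon\|w\|_a.$$

Integrating (5.3), we obtain

$$\xi(T)=\bar\xi(T)+\mathcal B(w)+\mathcal A(w)+O(\varepsilon\gamma_0),\tag{5.4}$$

$$\mathcal B(w)=\int_0^TE(t;\bar z,y)\,dt,\qquad\mathcal A(w)=\frac12\int_0^T\sum_{i,j}h_{ij}\,y_i\bar u_j\,dt.$$

The components of $\mathcal B$ belong to $\mathcal Q_{1,1}$.

**5.2. Proof of Theorem 1.4 a).** Under (1.7) we have $\mathcal A=0$. Since $y(0)=0$,

$$|y(T)|^3=\int_0^T\frac d{dt}|y|^3\,dt\le3\|\bar u\|_\infty\int_0^T|y|^2dt.$$

Thus the linear mapping $Lw=(\bar x_0,\bar\xi(T),y(T))$ satisfies $|Lw|\le C[w]_{2/3}$. In particular, $|Lw|^3=O(\varepsilon\gamma_0)$.

Near zero, relation (5.2) at $t=T$ determines $z(T)$ as an analytic function of $\xi(T)$ and $y(T)$. Hence each endpoint function of Problem A equals $\tilde\varphi(\bar x_0,\xi(T),y(T))$ for some $\tilde\varphi\in C^3$. By (5.4) and the Taylor formula, its increment is

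$$\tilde\varphi'(0)Lw+\tilde\varphi_\xi(0)\mathcal B(w)+\tfrac12\tilde\varphi''(0)(Lw,Lw)+O(\varepsilon\gamma_0).$$

This is an expansion (1.2) with second variation in $\mathcal Q_{2/3,\,2/3}$. Therefore $\mu_Q=O(s^{4/3})$ and $\nu_Q=O(s^{2/3})$, and Theorem 2.1 applies. □

The smoothness assumption cannot be lowered to $C^{2,\alpha}$ with $\alpha<1$. For $\dot x=u$, $x(0)=0$, the cost $\int x^2dt-|x(T)|^{2+\alpha}$ is negative whenever $u$ is a nonzero constant on a sufficiently short final interval and vanishes before it.

**5.3. Proof of Theorem 1.4 b).** After renumbering the controls, we can choose a covector $\psi$ and an interval $[t_0,t_1]\subset(0,T)$ on which $\psi h_{12}\ge1$. Extend the system by

$$\dot y=u-\hat u(t),\qquad\dot\zeta=|y|^2,\qquad\dot\chi=-\psi\sum_i\dot b_i(t)\,y_i.$$

Fix $x(0)=\hat x(0)$ and zero initial values for $y,\zeta,\chi$. Take the cost

$$J=\zeta(T)+y_1(T)\big(\psi\xi(T)-\chi(T)\big),$$

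where $\xi(T)$ stands for the polynomial (5.2) in $x(T)$ and $y(T)$. The feasible increments form a linear subspace, on which (5.4) gives

$$J=\gamma_0(w)+y_1(T)\big(\psi\mathcal A(w)+O(\gamma_0)\big).\tag{5.5}$$

The last summand is $O(\varepsilon^3)$, and the constraints are linear and independent. So $K$ is this subspace, the multiplier is unique and has $\alpha_0>0$, and $\Omega=2\alpha_0\gamma_0$ on $K$.

Fix any small $a>0$, and let $\rho\to\infty$ through multiples of $2\pi/(t_1-t_0)$. On $[t_0,t_1]$ put

$$y_1=\frac a\rho\big(\cos\rho(t-t_0)-1\big),\qquad y_2=\frac a\rho\sin\rho(t-t_0).$$

On $[T-\rho^{-2/3},T]$ put $\bar u_1=-a$. Let all remaining values of $\bar u$ be zero. Then

$$\|\bar u\|_\infty=a,\qquad\gamma_0\le Ca^2\rho^{-2},\qquad y_1(T)=-a\rho^{-2/3}.$$

On $[t_0,t_1]$ we have $y_1\bar u_2-y_2\bar u_1=a^2\rho^{-1}(1-\cos\rho(t-t_0))$, while the final interval contributes nothing to $\mathcal A$. Hence $\psi\mathcal A\ge a^2(t_1-t_0)/(2\rho)$, and (5.5) gives

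$$J\le Ca^2\rho^{-2}-\tfrac12(t_1-t_0)\,a^3\rho^{-5/3}<0$$

for large $\rho$. Since $a$ is arbitrarily small, there is no weak minimum. □

**Example 3.** The same variations show that zero is not a weak minimum in the problem

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(T-t)(x_1u_2-x_2u_1),\qquad\dot x_4=0,$$

$$x_1(0)=x_2(0)=x_3(0)=0,\qquad x_3(T)=x_4,\qquad J=\int_0^T(x_1^2+x_2^2)\,dt+x_4x_1(T).$$

In the variables $(x_4,u)$ the data are polynomials of degree two, and (1.3) holds with the order $\gamma_0$. Integration by parts shows that the constraint satisfies (1.4), while the cost belongs to $\mathcal Q_{2/3,\,2/3}$. Each function thus satisfies a valid assumption, but the two assumptions cannot be combined.

## 6. On the Diagonal Estimate

If only the estimate $\mathcal D_1$ is available, the second variations of the data still decide quadratic growth in the regular equality-constrained case. They do so through a condition whose degree grows with the number of constraints.

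Let $k=0$ and $Y=\mathbb R^d$. Suppose that $g$ is strictly differentiable at zero and that $g'(0)$ has a right inverse $R$. Normalize the multiplier by $\alpha_0=1$, and let $D_\Omega$ be the polar form of $\Omega$. For $z\in K=\ker g'(0)$ define

$$\Delta(z)=\det\begin{pmatrix}\Omega(z)&D_\Omega(z,R\,\cdot)\\ Q_g(z)&I+D_g(z,R\,\cdot)\end{pmatrix}.$$

This polynomial has degree at most $d+2$, and its quadratic part is $\Omega$.

**Theorem 6.1.** *Under these assumptions, let the second variations of the data belong to $\mathcal D_1$. Then $f_0\ge b\gamma$ at all feasible points near zero, for some $b>0$, if and only if $\Delta(z)\ge c\gamma(z)$ for all small $z\in K$ and some $c>0$.*

*Proof.* By the implicit function theorem, the feasible points near zero are $x=z+R\eta(z)$, where $z$ runs over a neighborhood of zero in $K$.

From (1.2), $|\eta|=|g'(0)x|\le C\|x\|\,\|x\|_a$. Hence $\gamma(z)/\gamma(x)\to1$ and $|\eta|^2=o(\gamma(z))$. With $M=I+D_g(z,R\,\cdot)$, the constraint becomes

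$$M\eta+\tfrac12Q_g(z)=o(\gamma(z)).$$

Expanding $f_0=f_0+y^*g$ at such a point, we find

$$2f_0(x)=\Omega(z)-D_\Omega\big(z,RM^{-1}Q_g(z)\big)+o(\gamma(z))=\frac{\Delta(z)}{\det M}+o(\gamma(z)).$$

Since $\det M\to1$, the assertion follows. □

**Example 4.** The degree $d+2$ cannot be lowered. Let $X=L_\infty[0,1]\times\mathbb R^d$ and $\gamma(z,\eta)=\|z\|_2^2+|\eta|^2$. Put $\ell(z)=\int_0^1z\,dt$ and $m(z)=\int_0^1t^{-\kappa}z\,dt$, where $0<2(1-\kappa)(d+1)<1$. Consider the problem

$$\|z\|_2^2-m(z)\eta_d\to\min,\qquad\eta_1=m(z)\ell(z),\qquad\eta_j=m(z)\eta_{j-1}\quad(j=2,\dots,d).$$

All its second variations belong to $\mathcal D_1$, and (1.3) holds. On the feasible set the cost is $\|z\|_2^2-\ell(z)m(z)^{d+1}$, which agrees with $\|z\|_2^2$ through degree $d+1$. At $z=a(s+\mathbf 1_{[0,s^2]})$ it is at most

$$4a^2s^2-a^{d+2}s^{1+2(1-\kappa)(d+1)}.$$

For every $a>0$ this is negative when $s$ is small, so zero is not a local minimum.

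## 7. Appendix

**1. The Hoffman lemma** (see [1, Appendix]). Let $p_0,\dots,p_k\in X^*$, and let $A:X\to Y$ be a bounded linear operator with closed image. Then there is $C$ such that the distance from any $x\in X$ to the cone $\{z:\ p_i(z)\le0\ \text{for all }i,\ Az=0\}$ is at most $C\big(\sum p_i(x)^++\|Ax\|\big)$.

**2. Proof of Lemma 4.2.** We use the standard splitting of real interpolation theory [14]. Let $X_a^*$ be the space of functionals continuous in the weak norm, with dual norm $\|m\|_a$. Define $B_t$ by the same formula for all $t>0$. For $m\in X_a^*$ put

$$M(m)=\sup_{t>0}\ t^{-1/2}\sup_{B_t}m.$$

This is finite, because $\sup_{B_t}m\le\min\{\|m\|,t\|m\|_a\}$.

Apply the Hahn–Banach theorem to the diagonal of $X\times X$ with the norm $\max\{\|x\|,\|x'\|_a/t\}$. For each $t>0$ it gives a splitting

$$m=m_0+m_1,\qquad\|m_0\|+t\|m_1\|_a\le M(m)\sqrt t.\tag{7.1}$$

We claim that $M(m)/\|m\|$ is unbounded on $X_a^*\setminus\{0\}$. Otherwise, for one fixed small $t$, every $m\in X_a^*$ splits with $\|m_0\|\le\|m\|/2$ and $\|m_1\|_a\le\|m\|/(2t)$. Since $m_0\in X_a^*$, we can iterate and sum the resulting series to get $\|m\|_a\le\|m\|/t$.

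The embedding of $X$ into its completion in the weak norm then has an adjoint that is bounded below, so the embedding is onto. By the open mapping theorem the two norms are equivalent, contrary to assumption. This proves the claim.

We can therefore choose $m$ with $M(m)=1$ and $\|m\|$ arbitrarily small. Take $s$ and $z_s\in B_s$ with $m(z_s)>\sqrt s/2$. Then $s<4\|m\|^2$, so $s$ is arbitrarily small too.

Apply (7.1) with $t=64s$ and with $t=s/64$. We obtain $m=m_0'+m_1'=m_0''+m_1''$, where

$$\|m_0'\|\le8\sqrt s,\qquad\|m_1'\|_a\le\frac1{8\sqrt s},\qquad\|m_0''\|\le\frac{\sqrt s}8,\qquad\|m_1''\|_a\le\frac8{\sqrt s}.$$

The functional $\tilde m=m-m_1'-m_0''=m_0'-m_0''=m_1''-m_1'$ satisfies

$$\|\tilde m\|\le9\sqrt s,\qquad\|\tilde m\|_a\le9/\sqrt s,\qquad\tilde m(z_s)\ge\sqrt s/4.$$

Hence $m_s=\tilde m/(9\sqrt s)$ satisfies (4.1) with $\delta=1/36$. □

## References

[1] A.V. Dmitruk, Second order conditions of the weak optimality for problems linear in the control, Commun. Optim. Theory 2026 (2026) 22.

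[2] A.V. Dmitruk, Quadratic conditions for a weak minimum for singular regimes in optimal control problems, Soviet Math. Dokl. 18 (1977) 418–422.

[3] E.S. Levitin, A.A. Milyutin, N.P. Osmolovskii, Conditions of high order for a local minimum in problems with constraints, Russian Math. Surveys 33 (1978) 97–168.

[4] A.D. Ioffe, Necessary and sufficient conditions for a local minimum: 3, SIAM J. Control Optim. 17 (1979) 266–288.

[5] H. Maurer, First and second order sufficient optimality conditions in mathematical programming and optimal control, Math. Program. Stud. 14 (1981) 163–177.

[6] K. Malanowski, Two-norm approach in stability and sensitivity analysis of optimization and optimal control problems, Adv. Math. Sci. Appl. 2 (1993) 397–443.

[7] E. Casas, F. Tröltzsch, Second order analysis for optimal control problems: improving results expected from abstract theory, SIAM J. Optim. 22 (2012) 261–279.

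[8] B.S. Goh, Necessary conditions for singular extremals involving multiple control variables, SIAM J. Control 4 (1966) 716–731.

[9] V.A. Dykhta, Conditions of a local minimum for singular regimes in systems with linear control, Autom. Remote Control 42 (1982) 1583–1587.

[10] M.S. Aronna, J.F. Bonnans, A.V. Dmitruk, P.A. Lotito, Quadratic order conditions for bang-singular extremals, Numer. Algebra Control Optim. 2 (2012) 511–546.

[11] M.S. Aronna, Second order necessary and sufficient optimality conditions for singular solutions of partially-affine control problems, arXiv:1703.00875.

[12] L. Poggiolini, G. Stefani, Strong local optimality for a bang-bang-singular extremal: the fixed-free case, arXiv:1608.02017.

[13] K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input differential systems, arXiv:1705.07991.

[14] J. Bergh, J. Löfström, Interpolation Spaces: An Introduction, Springer, Berlin, 1976.
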